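\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathbb{A}}
\def\Y{\mathbb{Y}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hyp}[theo]{Assumption}

\begin{document}

\title{Polynomial-time impulse control of partially observed piecewise deterministic Markov processes under a Doeblin--Fortet inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a piecewise deterministic Markov process (PDMP) with hidden jump times. At each inspection, a controller receives a noisy measurement and chooses, from a finite set, a regime and the delay until the next inspection. We assume that the state space has finite covering dimension, that the costs and the observation law are Lipschitz, and that the transition kernels satisfy a Doeblin--Fortet inequality. We give a randomized algorithm, based on simulations, that computes an $\epsilon$-optimal strategy in a number of operations polynomial in the horizon and in $1/\epsilon$. The degree depends on the number of actions and on the constants in the assumptions. No ergodicity, filter stability, observability or transition density is required. The key fact is that, up to an exponentially small mean error, the filter lies in a linear space of fixed dimension determined by the recent observations and actions. The result covers contracting flows with Lipschitz jump rates, and a cancer follow-up model with boundary jumps. Finally, we show that approximating the value becomes NP-hard if the Doeblin--Fortet coefficient may equal one, or if the precision of the sensor may grow polynomially.
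\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Following a patient or maintaining an industrial system means deciding, after each imperfect measurement, what to do and when to measure again. The underlying quantities often evolve deterministically between rare random events, such as a relapse or a failure. Piecewise deterministic Markov processes (PDMPs) \cite{Davis} are the standard models for such dynamics. We refer to \cite{Review} for a survey of their impulse control.

Under partial observation, the works \cite{BdSD,BL} assume that jump times are observed. Hidden jump times were treated by Cleynen and de Saporta, for optimal stopping in \cite{CdS18} and for impulse control in \cite{CdS}. The latter paper is our starting point. It writes the problem as a partially observed Markov decision process (POMDP), replaces the state space by a grid $\Omega$, and then places a second grid on the simplex of beliefs over $\Omega$. The approximate value converges, but three difficulties remain. The guarantee needs a fine covering of a simplex whose dimension grows with the accuracy. The grids are designed by hand and by heuristics, since there are too many strategies to explore by simulation. And the near-optimality of the resulting strategy is left open.

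The general theory of POMDPs does not provide a tractable method for this problem. Finite models are known to give near-optimal policies \cite{SYL,KBY,DKY}, but these models still have to be solved. Sampling a search tree has a cost exponential in the horizon \cite{LTS}. Finite-window methods \cite{KY,KBY} require the filter to forget its initial condition. Even then, quantizing a logarithmic number of continuous observations has a quasi-polynomial cost. For finite state spaces, there is an algorithm exponential only in the rank of the model \cite{EKM}, and there are quasi-polynomial algorithms when the sensor is observable \cite{GMR} or decodable \cite{DJS}. For a PDMP with a fixed measurement noise, the rank is in general infinite, and the observability and decodability constants tend to zero as $\Omega$ is refined.

In this paper we assume that the transition kernels between inspections satisfy
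\[
[P_a\varphi]\le\alpha[\varphi]+\kappa\|\varphi\|_\infty,\qquad \alpha<1,
\]
where $[\varphi]$ is the Lipschitz constant of $\varphi$. This inequality goes back to Doeblin and Fortet \cite{DF}. Since $\kappa$ is arbitrary, it imposes no ergodicity. It holds for every finite model, including those whose filter is unstable \cite{Kaijser}. It also holds for contracting flows with Lipschitz jump rates, although the laws started from distinct points may then be mutually singular at all times. We further assume a finite action set, a state space of finite covering dimension, and Lipschitz costs and observation law.

Our first contribution is a structure theorem for the filter (Theorem~\ref{th:rank}). After $L$ inspections the filter is, on average, exponentially close to a linear space determined by these inspections alone. The dimension of this space is bounded independently of $L$. The closest idea we know is in \cite{DJS}, where the belief of a decodable POMDP is approximated by a mixture of logarithmically many restarted filters. A logarithmic dimension leads to quasi-polynomial grids, whereas a bounded dimension leads to polynomial ones.

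Our second and main contribution is a randomized algorithm that computes the value within $\epsilon$, together with a strategy that is $\epsilon$-optimal for the original PDMP (Theorem~\ref{th:main}). Its cost is polynomial in the horizon and in $1/\epsilon$, and its belief grids are built by simulation. To our knowledge, no polynomial bound was available for this problem. The degree of the polynomial depends on the constants of the model and is large, so this is a complexity result and we make no claim of practical efficiency.

Our third contribution shows that two restrictions are needed (Theorem~\ref{th:hard}). The problem is NP-hard when $\alpha=1$. It is also NP-hard for one fixed contracting PDMP if the Lipschitz constant of the sensor is allowed to grow polynomially.

Several tools are borrowed. For a single operator, the Doeblin--Fortet inequality gives quasi-compactness \cite{ITM}, and asymptotic analogues exist for stationary products of operators \cite{Thieullen}. We need a finite-time bound that is uniform over adaptive strategies, for operators that contract only on average over the observations. We obtain it from a determinant cancellation in the spirit of \cite{KM}. Maximal-volume bases are used as in \cite{AK,EKM}. Sampled observations are shared between beliefs as in the stochastic mesh method \cite{BG}. Nested expectations are evaluated by the multilevel scheme of \cite{BJKK}.

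Section~\ref{sec:statement} states the problem. Section~\ref{sec:strategy} gives the assumptions, the construction and the main results. Examples are in Section~\ref{sec:examples}, the hardness results in Section~\ref{sec:limits}, and a conclusion in Section~\ref{sec:conclusion}. All proofs are in the appendices.

\section{Problem statement}\label{sec:statement}

\subsection{Impulse control with hidden jumps}

The state of the PDMP consists of a discrete mode and Euclidean variables. Its flow, jump intensity and jump kernel depend on a regime $\ell$ set by the controller. Time is counted in units of the minimal delay between inspections, and the horizon is an integer $N\ge1$. We write $H=N+1$.

An action $a=(\ell,r_a)$ consists of a regime and a positive integer delay. Actions belong to a finite set $\A$ of cardinality $A$, which contains an action of delay $1$. The actions allowed at date $t<N$ form the set $\A(t)=\{a: t+r_a\le N\}$. The state space $E$ is a Borel subset of a compact metric space with distance $d\le1$. Let $P_a(x,\cdot)$ be the law of the process after time $r_a$ in regime $\ell$, started from $x$. Boundary jumps are allowed, and the number of jumps between inspections need not be bounded.

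The initial state has a known law $\theta_0$. If action $a$ takes the process from $x$ to $x'$, a cost $c(x,a,x')$ is incurred. The controller sees neither the states, the jumps nor the costs. It only receives an observation $y$ in a standard Borel space $\Y$. Given the past and the new state $x'$, this observation has a bounded, jointly measurable density $f(y|x')$ with respect to a $\sigma$-finite measure written $dy$. A terminal cost $C(x)$ is paid at date $N$.

\subsection{The partially observed decision process}

A \emph{record} of length $L$ is a sequence $w=(a_1,y_1,\dots,a_L,y_L)$. A strategy $\pi$ chooses an allowed action as a measurable function of the current record. Let $J(\pi)$ be its expected total cost, and let
\[
V=\inf_\pi J(\pi).
\]
A strategy is $\epsilon$-optimal if $J(\pi)\le V+\epsilon$.

It is convenient to continue strategies beyond the horizon, arbitrarily and at no cost. For a function of records of length $L$, the notation $\int\cdot\;\pi_L(dw)$ means integration against $dy_1\cdots dy_L$, the actions being those chosen by $\pi$. Set
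\[
T_{a,y}(x,dx')=P_a(x,dx')f(y|x'),\qquad T_w=T_{a_1,y_1}\cdots T_{a_L,y_L}.
\]
Kernels act on functions to their right and on measures to their left. Under the initial law $\theta$, the record has law $(\theta T_w\1)\,\pi_L(dw)$. The \emph{filter}, that is, the conditional law of the current state, is
\[
\Psi(\theta,w)=\frac{\theta T_w}{\theta T_w\1}.
\]

\section{Resolution strategy and assumptions}\label{sec:strategy}

The first discretization is that of \cite{CdS}. The second one attaches a small grid of beliefs to each record of logarithmic length. Dynamic programming is then carried out on a random family of records.

\subsection{Regularity assumptions}

Write $[\varphi]=\sup_{x\ne x'}|\varphi(x)-\varphi(x')|/d(x,x')$. The constants $\alpha\in[0,1)$, $\kappa\ge1$, $\Lambda\ge1$ and $D\ge0$ below are known to the algorithm.

\begin{hyp}\label{H-E}
For every $h\in(0,1]$, there is a set $\Omega\subset E$ of at most $\kappa h^{-D}$ points, which can be listed in at most $\kappa h^{-D}$ operations, such that every point of $E$ is within distance $h$ of $\Omega$.
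\end{hyp}

\begin{hyp}\label{H-DF}
For all $a\in\A$ and all Lipschitz functions $\varphi$, one has
$[P_a\varphi]\le\alpha[\varphi]+\kappa\|\varphi\|_\infty$.
\end{hyp}

\begin{hyp}\label{H-f}
For all $x,x'\in E$, one has $\int|f(y|x)-f(y|x')|\,dy\le\Lambda\, d(x,x')$. The costs $c$ and $C$ take values in $[0,1]$ and are $1$-Lipschitz in each state variable.
\end{hyp}

Nonnegative bounded Lipschitz costs reduce to this case by scaling. The density $f$ may vanish. A Lipschitz function of the state plus a Gaussian or truncated Gaussian noise is an admissible observation.

We count as one operation a real arithmetic operation, a comparison, an evaluation of $d$, $f$, $c$ or $C$, and a draw from $\theta_0$, $P_a(x,\cdot)$, $f(\cdot|x)$ or the uniform law on $[0,1]$.

The following constants are used throughout:
\begin{equation}\label{eq:const}
B=\frac{\Lambda+\kappa}{1-\alpha},\qquad
\beta=\frac{7+\alpha}{8},\qquad
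s=\frac{1-\alpha}{96},\qquad
k=\Big\lceil 2\kappa(6B)^D\,\frac{\log s}{\log\beta}\Big\rceil .
\end{equation}
The space $\mathcal M$ of finite signed measures on $E$ is given the norm
\[
\|\mu\|=\sup_{\varphi\in\mathcal F}\mu\varphi,\qquad
\mathcal F=\{\varphi:\ \|\varphi\|_\infty\le1,\ [\varphi]\le B\}.
\]
Distances between measures refer to this norm. It is bounded by the total variation norm $|\mu|_1$, and probability measures have norm $1$. We write $\mathcal P(S)$ for the set of probability measures on $S$.

\subsection{Effective dimension of the filter}

\begin{theo}\label{th:rank}
Under Assumptions~\ref{H-E} to~\ref{H-f}, one can attach to every record $w$ a linear subspace $\mathcal U_w\subset\mathcal M$ of dimension less than $k$ with the following property. For every $\theta\in\mathcal P(E)$, there is a measurable function $e(\theta,\cdot)$ such that, for all records $w$, lengths $L$ and strategies $\pi$,
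\[
\dist(\theta T_w,\mathcal U_w)\le e(\theta,w),\qquad
\int e(\theta,w)\,\pi_L(dw)\le\sqrt k\,\beta^{L/2}.
\]
\end{theo}

In other words, the mean distance from the filter $\Psi(\theta,w)$ to $\mathcal U_w$ is at most $\sqrt k\beta^{L/2}$. The space $\mathcal U_w$ depends neither on the prior nor on the strategy. The filter may remember its prior forever, but up to this error it does so through fewer than $k$ real numbers. See Appendix~\ref{app:rank} for the proof.

\subsection{Approximations of the value function}

Fix a failure probability $p\in(0,1)$ and an integer $m\ge2$ that sets the accuracy. From now on,
\begin{equation}\label{eq:par}
L=\Big\lceil\frac{2\log m}{\log(1/\beta)}\Big\rceil,\qquad h=\frac1{mL}.
\end{equation}

\subsubsection{First discretization}

Let $\Omega$ be the grid of Assumption~\ref{H-E} and $n$ its cardinality. Draw
$\lceil (n/h)^2\log(4n(nA+1)/p)\rceil$
independent samples from $\theta_0$ and from each $P_a(x,\cdot)$, $x\in\Omega$. Project them on their nearest neighbors in $\Omega$, and call $\bar\theta_0$ and $\bar P_a(x,\cdot)$ the resulting empirical laws.

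By Hoeffding's inequality, with probability at least $1-p/2$, every entry is within $h/n$ of its mean. Projection changes a probability measure by at most $Bh$ in norm. Hence, on this event,
\begin{equation}\label{eq:Pbar}
\|\bar\theta_0-\theta_0\|\le2Bh,\qquad
\|\bar P_a(x,\cdot)-P_a(x,\cdot)\|\le2Bh\quad(x\in\Omega,\ a\in\A).
\end{equation}

Together with the original $f$, $c$ and $C$, these data define a \emph{finite model}, whose quantities carry a bar. We set $\bar c_a(x)=\sum_{x'}\bar P_a(x,x')c(x,a,x')$. When $\theta\bar T_w\1=0$, we let $\bar\Psi(\theta,w)$ be the uniform law $\mathsf u$ on $\Omega$.

\begin{theo}\label{th:first}
Under Assumptions~\ref{H-E} to~\ref{H-f} and \eqref{eq:Pbar}, every strategy $\pi$ satisfies
$|J(\pi)-\bar J(\pi)|\le8BH^2h$.
\end{theo}

The proof is in Appendix~\ref{app:first}. The value function of the finite model solves the usual dynamic programming equations \cite[Chapter~5]{BR}. For $\theta\in\mathcal P(\Omega)$, one has $\bar V(N,\theta)=\theta C$ and, for $t<N$,
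\begin{align*}
\bar V(t,\theta)&=\min_{a\in\A(t)}\bar Q(t,\theta,a),\\
\bar Q(t,\theta,a)&=\theta\bar c_a+\int\bar V\big(t+r_a,\bar\Psi(\theta,(a,y))\big)\,(\theta\bar T_{a,y}\1)\,dy .
\end{align*}

\subsubsection{Second discretization}

For a record $w$ of length $L$, form all the linear combinations
\begin{equation}\label{eq:comb}
\sum_{i=1}^k z_i\,\bar\Psi(\delta_{x_i},w),\qquad x_i\in\Omega,\quad z_i\in m^{-1}\mathbb Z\cap[-m,m].
\end{equation}
Replace each one by a nearest element of $\mathcal P(\Omega)$. The resulting grid $\Gamma_w$ has at most $(3nm^2)^k$ points. Let $p_w$ be the nearest-neighbor projection onto $\Gamma_w$. Ties are always broken by a fixed rule.

\begin{theo}\label{th:second}
Under Assumptions~\ref{H-E} to~\ref{H-f} and \eqref{eq:Pbar}, for all $\theta\in\mathcal P(\Omega)$ and all strategies $\pi$,
\[
\int\dist\big(\bar\Psi(\theta,w),\Gamma_w\big)\,(\theta\bar T_w\1)\,\pi_L(dw)\le\frac{K_1}{m},
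\qquad K_1=4k(\sqrt k+4B+1).
\]
\end{theo}

The proof is in Appendix~\ref{app:second}. Each grid has polynomial size, but there may be a continuum of records. We therefore sample them.

\subsubsection{Dynamic programming on sampled records}\label{sec:dp}

Fix a date $t<N$ and consider the records of length at most $L$ whose actions are allowed from $t$ on. Let $t_w$ be the date at the end of $w$. We call $w$ a \emph{leaf} if it has length $L$ or if $t_w=N$.

Put $Z(w)=\mathsf u\bar T_w\1$. A \emph{child} of $(w,a)$ is a random record $(w,a,y)$, where $y$ has density $Z(w,a,y)/Z(w)$. It is obtained by drawing $x'$ from $\bar\Psi(\mathsf u,w)\bar P_a$ and then $y$ from $f(\cdot|x')$. Almost surely, only records with $Z(w)>0$ occur.

Suppose that functions $\hat V(t',\cdot):\mathcal P(\Omega)\to[0,H]$ have been defined for $t<t'<N$. For $\theta\in\mathcal P(\Omega)$, define stage costs and leaf costs by
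\[
c_\theta(w,a)=\frac{\theta\bar T_w\bar c_a}{Z(w)},\qquad
C_\theta(w)=\frac{\theta\bar T_w\1}{Z(w)}\times
\begin{cases}
\bar\Psi(\theta,w)C&\text{if }t_w=N,\\
\hat V\big(t_w,p_w(\bar\Psi(\theta,w))\big)&\text{if }t_w<N.
\end{cases}
\]
Following \cite{BJKK}, define random variables $U^j(w)$ recursively. Set $U^0(w)=0$. For $j\ge1$, set $U^j(w)=C_\theta(w)$ if $w$ is a leaf. Otherwise set $U^j(w)=\min_{a\in\A(t_w)}U^j(w,a)$, where
\begin{equation}\label{eq:ml}
U^j(w,a)=c_\theta(w,a)+\sum_{l=1}^{j-1}\frac1{8^{j-l}}\sum_{i=1}^{8^{j-l}}
\big(U^l(w_{a,l,i})-U^{l-1}(w_{a,l,i})\big).
\end{equation}
Here the $w_{a,l,i}$ are independent children of $(w,a)$, and each recursive call uses fresh randomness. The tree of records generated by these calls does not depend on $\theta$. It can be drawn once and used for every $\theta$.

Let $j_*$ be the least integer such that $4^{j_*}\ge16(mnH)^2(13A)^L$. Let $n_T$ be the least odd positive integer such that
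\begin{equation}\label{eq:nT}
NA(nm+1)^n e^{-n_T/8}\le p/2 .
\end{equation}
For each date $t<N$, independently, draw $n_T$ independent trees for $U^{j_*}(\emptyset)$.

Let $\theta^\circ\in\mathcal P(\Omega)$ be obtained from $\theta$ by rounding its first $n-1$ coordinates down to multiples of $1/(nm)$. Define $\hat Q(t,\theta,a)$ as the median, over the trees of date $t$, of $U^{j_*}(\emptyset,a)$ computed for $\theta^\circ$. Define $\hat V(t,\theta)$ as the point of $[0,H]$ nearest to $\min_{a\in\A(t)}\hat Q(t,\theta,a)$.

This defines $\hat Q$ and $\hat V$ at all beliefs, by backward induction on $t$. The algorithm only stores $\hat V(t_w,\cdot)$ on $\Gamma_w$ for the sampled leaves $w$ with $t_w<N$, filling these tables in decreasing order of $t_w$. The tables suffice to evaluate $\hat Q$ at any belief.

\begin{theo}\label{th:dp}
Under Assumptions~\ref{H-E} to~\ref{H-f}, fix a finite model satisfying \eqref{eq:Pbar}. With probability at least $1-p/2$ over the trees, for all $t<N$, $\theta\in\mathcal P(\Omega)$ and $a\in\A(t)$,
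\[
|\hat Q(t,\theta,a)-\bar Q(t,\theta,a)|\le\frac{K_2H^3}{m},\qquad K_2=2K_1+16B+3 .
\]
\end{theo}

The proof is in Appendix~\ref{app:dp}.

\subsection{Near-optimal strategy}

The strategy $\hat\pi$ has the same form as the candidate strategy of \cite{CdS}. It starts from $\bar\theta_0$. At date $t$, with current belief $\bar\theta$, it plays an action $a$ minimizing $\hat Q(t,\bar\theta,a)$. After receiving the observation $y$ from the true process, it replaces $\bar\theta$ by $\bar\Psi(\bar\theta,(a,y))$.

The obstacle identified in \cite{CdS} is that these observations are not generated by the finite model. Theorem~\ref{th:first} removes it, because that bound holds for every strategy.

\begin{theo}\label{th:main}
Let Assumptions~\ref{H-E} to~\ref{H-f} hold, let $\epsilon,p\in(0,1)$, and take $m=\lceil3K_2H^4/\epsilon\rceil$. With probability at least $1-p$,
\[
|\hat V(0,\bar\theta_0)-V|\le\epsilon\qquad\text{and}\qquad J(\hat\pi)\le V+\epsilon .
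\]
The construction of $\hat\pi$, and the computation of each of its decisions, take a number of operations bounded by a polynomial in $N$, $1/\epsilon$ and $\log(1/p)$. This polynomial depends only on $A$, $\alpha$, $\kappa$, $\Lambda$ and $D$. Its degree is $O\big(k(D+1)+\log(2A)/(1-\alpha)\big)$.
\end{theo}

The proof is in Appendix~\ref{app:main}.

\section{Examples of impulse control problems}\label{sec:examples}

The three propositions below are proved in Appendix~\ref{app:examples}. In the first two, $E$ is the product of a finite set of modes and a box in a Euclidean space. The box carries a norm $|\cdot|$, scaled so that its diameter is at most $1$. The hybrid distance $d_0$ equals $|x-x'|$ within a mode and $1$ between modes. Assumption~\ref{H-E} holds for $d_0^\gamma$ whenever $0<\gamma\le1$.

\subsection{Contracting flows}

\begin{prop}\label{pr:contr}
Suppose that every flow preserves the box and satisfies $|\Phi(x,t)-\Phi(x',t)|\le e^{-bt}|x-x'|$ for some $b>0$. Suppose that each regime and mode has finitely many types of jumps. Each type has a bounded Lipschitz rate, leads to a given mode, and acts on the Euclidean variable by a $1$-Lipschitz map. Then Assumption~\ref{H-DF} holds for $d=d_0$, with $\alpha=e^{-b}$.
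\end{prop}

The rates may vanish, and their Lipschitz constants may be arbitrarily large. An example is a gene network as in \cite{Herbach}, with Lipschitz switching rates that may depend on the regime. The mode lists the states of the promoters. RNA and protein levels follow affine equations with a common stable linear part, so they contract in a suitable norm.

\subsection{Smoothing jumps}

Flows that expand are also allowed, if the jumps make the laws from nearby points overlap.

\begin{prop}\label{pr:smooth}
Suppose that, for all $a$, the Wasserstein distance for $d_0$ between $P_a(x,\cdot)$ and $P_a(x',\cdot)$ is at most $C_0d_0(x,x')$. Suppose also that, for some $\eta\in(0,1)$ and $\rho_0>0$, one has
$\sup_S|P_a(x,S)-P_a(x',S)|\le1-\eta$ whenever $d_0(x,x')\le\rho_0$.
Then Assumption~\ref{H-DF} holds for $d=d_0^\gamma$ with $\gamma>0$ small enough.
\end{prop}

The first condition is the kind of kernel regularity established in \cite{CdS}. The second follows from a local minorization, such as those obtained from bracket conditions for randomly switched flows \cite{BH}.

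\subsection{Patient follow-up}

The simulation study of \cite{CdS} uses the following model. There are four modes: remission, diseases $1$ and $2$, and death, which is absorbing. The regimes are no treatment and treatments $1$ and $2$. Delays are $15$, $30$ or $60$ days. Let $z\in[0,\log40]$ be the logarithm of a marker.
\begin{itemize}
\item In remission, $z=0$ and the state is the time $u$ spent in remission. Disease $i$ starts at rate $\mu_i(u)$, unless treatment $i$ is being given. The functions $\mu_i$ are Lipschitz, positive for $u>0$, and constant after six years, so we cap $u$ at that value.
\item In disease $i$ under treatment $i$, $z$ decreases at a constant speed $v_i'$. At $z=0$, a boundary jump leads to remission with $u=0$. Before that, the process may switch to the other disease, with $z$ unchanged, at a rate that is a positive smooth function of $z$.
\item In disease $i$ under another regime, there is no random jump and $z$ increases at a constant speed, at least $0.003$ per day. At $z=\log40$, a boundary jump leads to death.
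\end{itemize}
All speeds are integer multiples of $0.001$ per day. The observation is $e^z$ plus a truncated Gaussian noise. The costs are bounded, and Lipschitz in $z$ within each mode. Because of its boundary jumps and truncated noise, this model lies outside the convergence theorems of \cite{CdS}.

\begin{prop}\label{pr:med}
For a suitable distance, and after scaling the costs, the patient follow-up model satisfies Assumptions~\ref{H-E} to~\ref{H-f}, with constants independent of the horizon.
\end{prop}

\section{Limits of polynomial-time resolution}\label{sec:limits}

\begin{theo}\label{th:hard}
For each of the following settings, there is a family of explicitly described instances, with $N$ and $1/\epsilon$ polynomial in the size of the description, on which computing $V$ within $\epsilon$ is NP-hard.
\begin{enumerate}
\item[(i)] Assumptions~\ref{H-E} to~\ref{H-f} hold with fixed constants, except that $\alpha=1$. There are two actions, two modes, two Euclidean variables and at most one jump.
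\item[(ii)] The space $E$ and the kernels $P_a$ are fixed and satisfy Assumptions~\ref{H-E} and~\ref{H-DF} with $\alpha=1/7$. There are four actions and the observations are binary. Assumption~\ref{H-f} holds with $\Lambda$ polynomial in the size of the description.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:hard}. Part (i) shows that the threshold $\alpha<1$ is sharp. Part (ii) explains why $\Lambda$ appears in the degree in Theorem~\ref{th:main}. Under any fixed sequence of actions, the process in (ii) forgets its initial state exponentially fast. With a precise sensor, feedback can nevertheless keep hidden information in it until the horizon.

\section{Conclusion}\label{sec:conclusion}

Under a Doeblin--Fortet inequality and the regularity assumptions of Section~\ref{sec:strategy}, impulse control with hidden jump times and finitely many actions can be solved to accuracy $\epsilon$ in time polynomial in the horizon and in $1/\epsilon$. It is not necessary to cover the space of beliefs. Combinations of a bounded number of filters, restarted along simulated records, are enough.

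The dimension $k$ in \eqref{eq:const} is a worst-case bound, and it is far too large for computation in the medical example. It would be useful to estimate the effective dimension of a given model from simulations, with a certificate of accuracy. Continuous sets of doses or delays are not covered by our results.

\appendix

\section{Proofs of the main results}

Assumptions~\ref{H-E} to~\ref{H-f} hold throughout this appendix.

\subsection{Regularity of the filter operators}

Let $\Omega_0$ be a maximal subset of $E$ whose points are at mutual distance at least $\rho=1/(2B)$. Every point of $E$ is within $\rho$ of $\Omega_0$. A ball of radius $\rho/3$ contains at most one point of $\Omega_0$, so $n_0=|\Omega_0|\le\kappa(6B)^D$. By \eqref{eq:const},
\begin{equation}\label{eq:k}
s^{-n_0}\le\beta^{-k/2}.
\end{equation}
Let $\mathcal G$ be the space of signed measures supported on $\Omega_0$, and let $\mathcal F_0$ be the set of functions in $\mathcal F$ that vanish on $\Omega_0$.

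\begin{lem}\label{lem:G}
For $\nu\in\mathcal M$, one has $\dist(\nu,\mathcal G)=\sup_{\varphi\in\mathcal F_0}\nu\varphi$. For $\nu\in\mathcal G$, one has $|\nu|_1\le4\|\nu\|$.
\end{lem}

\begin{proof}
The supremum is clearly at most the distance. For the converse, give the Lipschitz functions the norm whose unit ball is $\mathcal F$. Restrict $\nu$ to the functions vanishing on $\Omega_0$, and extend this restriction by the Hahn--Banach theorem to a functional $\nu'$ of the same norm. Then $\nu-\nu'$ vanishes on the common kernel of the evaluations at the points of $\Omega_0$. It is therefore a linear combination of these evaluations, which gives the first claim.

A function from $\Omega_0$ to $\{-1,1\}$ is $4B$-Lipschitz. It extends to a $4B$-Lipschitz function from $E$ to $[-1,1]$, which lies in $4\mathcal F$. Apply this to the sign of $\nu$.
\end{proof}

\begin{lem}\label{lem:one}
For all $\mu\in\mathcal M$ and $a\in\A$,
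\[
\int\|\mu T_{a,y}\|\,dy\le\|\mu\|,\qquad
\int\dist(\mu T_{a,y},\mathcal G)\,dy\le\frac{1+\alpha}2\,\|\mu\|.
\]
\end{lem}

\begin{proof}
Let $y\mapsto\varphi_y$ be measurable, with finitely many values in $\mathcal F$, and suppose that $\|\varphi_y\|_\infty\le M\le1$. Put $g(x)=\int f(y|x)\varphi_y(x)\,dy$. Assumption~\ref{H-f} gives
\begin{equation}\label{eq:g}
\|g\|_\infty\le M,\qquad [g]\le B+\Lambda M.
\end{equation}
By Assumption~\ref{H-DF},
\[
[P_ag]\le\alpha B+(\Lambda+\kappa)M=B\big(\alpha+(1-\alpha)M\big).
\]
Also $\|P_ag\|_\infty\le M\le\alpha+(1-\alpha)M$. Hence
\[
\int\mu T_{a,y}\varphi_y\,dy=\mu P_ag\le\big(\alpha+(1-\alpha)M\big)\|\mu\|.
\]

Since $E$ is totally bounded, $\mathcal F$ contains a sequence that is dense for the uniform norm. We let it start with $0$. Take for $\varphi_y$ a maximizer of $\mu T_{a,y}\varphi$ among its first $i$ terms, and let $i\to\infty$. Monotone convergence gives the first inequality, with $M=1$.

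Functions in $\mathcal F_0$ are bounded by $B\rho=1/2$. The same argument in $\mathcal F_0$, with $M=1/2$ and Lemma~\ref{lem:G}, gives the second inequality.
\end{proof}

Integrating the observations one at a time, starting from the last, we obtain for all $j$ and $\pi$
\begin{equation}\label{eq:nonexp}
\int\|\mu T_w\|\,\pi_j(dw)\le\|\mu\|.
\end{equation}

\subsection{Proof of Theorem~\ref{th:rank}}\label{app:rank}

In this subsection, the length $L$ is arbitrary. At each step we split the current measure into a part carried by $\Omega_0$ and a remainder, and we multiply the first part by a variable $z$. For $z=1$ this is the true evolution. For $|z|=s$ it contracts on average. Determinants have a small degree in $z$, which lets us compare the two.

\paragraph{Splitting.}
Put $\iota=(1-\alpha)/4$. Fix a dense sequence in $\mathcal G$ starting with $0$. For $\nu\in\mathcal M$, let $G(\nu)$ be its first term such that
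\[
\|\nu-G(\nu)\|\le\dist(\nu,\mathcal G)+\iota\|\nu\|.
\]
Write $R(\nu)=\nu-G(\nu)$ and $G(\nu)=\sum_{x\in\Omega_0}G_x(\nu)\delta_x$. These maps need not be linear. We have $\|G(\nu)\|\le3\|\nu\|$, so $|G(\nu)|_1\le12\|\nu\|$ by Lemma~\ref{lem:G}. Lemma~\ref{lem:one} then yields
\begin{equation}\label{eq:split}
\int\Big(\|R(\mu T_{a,y})\|+s\,|G(\mu T_{a,y})|_1\Big)dy
\le\Big(\frac{1+\alpha}2+\iota+12s\Big)\|\mu\|=\beta\|\mu\|.
\end{equation}

We now define, by induction on the length of $w$, a polynomial $S_z(\mu,w)$ in $z$ with coefficients in $\mathcal M$, and a number $W(\mu,w)\ge0$. Set $S_z(\mu,\emptyset)=\mu$ and $W(\mu,\emptyset)=\|\mu\|$. If $w=(a,y,w')$ and $\nu=\mu T_{a,y}$, set
\begin{align}
S_z(\mu,w)&=S_z(R(\nu),w')+z\sum_{x\in\Omega_0}G_x(\nu)\,S_z(\delta_x,w'),\label{eq:S}\\
W(\mu,w)&=W(R(\nu),w')+s\sum_{x\in\Omega_0}|G_x(\nu)|\,W(\delta_x,w').\notag
\end{align}
The function $W(\mu,\cdot)$ is measurable, since it is built from countable suprema and first-index selections. Three properties follow by induction on the length, the last one from \eqref{eq:split}:
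\begin{enumerate}
\item[(a)] $S_1(\mu,w)=\mu T_w$.
\item[(b)] If $\phi$ is a linear functional on $\mathcal M$ of norm at most $1$, applied to each coefficient, then $|\phi(S_z(\mu,w))|\le W(\mu,w)$ for all complex $z$ with $|z|=s$.
\item[(c)] $\int W(\mu,w)\,\pi_L(dw)\le\beta^L\|\mu\|$ for every strategy $\pi$.
\end{enumerate}

\begin{lem}\label{lem:det}
Let $w$ have length $L$, let $\mu_1,\dots,\mu_k\in\mathcal M$, and let $\phi_1,\dots,\phi_k$ be linear functionals on $\mathcal M$ of norm at most $1$. Then
\[
\big|\det\big(\phi_j(\mu_iT_w)\big)_{i,j}\big|\le k^{k/2}s^{-n_0L}\prod_{i=1}^kW(\mu_i,w).
\]
\end{lem}

\begin{proof}
Let $F(z)=\det\big(\phi_j(S_z(\mu_i,w))\big)_{i,j}$. We claim that $\deg F\le n_0L$, for any choice of the $\mu_i$.

This is clear for $L=0$. For $L\ge1$, expand every row by \eqref{eq:S}. Each resulting term is a constant times $z^q\det\big(\phi_j(S_z(\mu_i',w'))\big)_{i,j}$, where $q$ of the measures $\mu_i'$ are Dirac masses at points of $\Omega_0$. If $q>n_0$, two rows are equal and the term vanishes. If $q\le n_0$, its degree is at most $n_0+n_0(L-1)$ by induction. This proves the claim.

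Apply the maximum principle to the polynomial $z^{n_0L}F(1/z)$ on the disc of radius $1/s$. It gives
\[
|F(1)|\le s^{-n_0L}\max_{|z|=s}|F(z)|.
\]
By (b) and Hadamard's inequality, this maximum is at most $k^{k/2}\prod_iW(\mu_i,w)$. By (a), $F(1)$ is the required determinant.
\end{proof}

\paragraph{End of the proof.}
For $w$ of length $L$, put $e(\theta,w)=\sqrt k\,\beta^{-L/2}W(\theta,w)$. The integral bound follows from (c).

Fix $w$, and suppose that no subspace of dimension less than $k$ is within $e(\theta,w)$ of $\theta T_w$ for all $\theta\in\mathcal P(E)$. We can then choose $\theta_1,\dots,\theta_k$ successively so that
\[
d_j:=\dist\big(\theta_jT_w,\ \operatorname{span}\{\theta_iT_w:i<j\}\big)>e(\theta_j,w).
\]
By the Hahn--Banach theorem, there are functionals $\phi_j$ of norm $1$ with $\phi_j(\theta_jT_w)=d_j$ and $\phi_j(\theta_iT_w)=0$ for $i<j$. The matrix $(\phi_j(\theta_iT_w))$ is triangular. Using \eqref{eq:k}, its determinant satisfies
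\[
\prod_jd_j>k^{k/2}\beta^{-kL/2}\prod_jW(\theta_j,w)\ge k^{k/2}s^{-n_0L}\prod_jW(\theta_j,w).
\]
This contradicts Lemma~\ref{lem:det}. \qed

\subsection{Error bounds for the first discretization}\label{app:first}

From here on we assume \eqref{eq:Pbar}.

\begin{lem}\label{lem:tele}
For all $\theta\in\mathcal P(\Omega)$, $j\ge0$ and $\pi$, one has
$\int\|\theta\bar T_w-\theta T_w\|\,\pi_j(dw)\le4Bhj$.
\end{lem}

\begin{proof}
Since $\Lambda\le B$, the function $g$ of \eqref{eq:g} belongs to $2\mathcal F$. The selection argument of Lemma~\ref{lem:one} and \eqref{eq:Pbar} therefore give
\[
\int\|\delta_x(\bar T_{a,y}-T_{a,y})\|\,dy\le4Bh\qquad(x\in\Omega).
\]
Write $T_i=T_{a_i,y_i}$, and similarly $\bar T_i$. Then
\[
\theta\bar T_w-\theta T_w=\sum_{i=1}^j\theta\bar T_1\cdots\bar T_{i-1}(\bar T_i-T_i)T_{i+1}\cdots T_j .
\]
In the $i$-th term, integrate the norm in $y_{i+1},\dots,y_j$ using \eqref{eq:nonexp}, and then in $y_i$. The result is at most $4Bh\,\theta\bar T_1\cdots\bar T_{i-1}\1$, whose integral in the remaining variables is $4Bh$.
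\end{proof}

Let $J(t,\theta,\pi)$ be the expected cost of $\pi$ when the process starts at date $t$ with law $\theta$. The second part of the next lemma contains Theorem~\ref{th:first}.

\begin{lem}\label{lem:J}
For all $t$ and $\pi$, the following hold.
\begin{enumerate}
\item[(i)] For $\theta,\theta'\in\mathcal P(E)$, one has $|J(t,\theta,\pi)-J(t,\theta',\pi)|\le2H\|\theta-\theta'\|$.
\item[(ii)] For $\theta\in\mathcal P(E)$ and $\bar\theta\in\mathcal P(\Omega)$ with $\|\theta-\bar\theta\|\le2Bh$, one has $|J(t,\theta,\pi)-\bar J(t,\bar\theta,\pi)|\le8BH^2h$.
\item[(iii)] For $\theta,\theta'\in\mathcal P(\Omega)$, one has $|\bar V(t,\theta)-\bar V(t,\theta')|\le2H\|\theta-\theta'\|+16BH^2h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c_a(x)=\int c(x,a,x')P_a(x,dx')$. Then $[c_a]\le1+\alpha+\kappa\le2B$, so $c_a\in2\mathcal F$. By \eqref{eq:Pbar}, $|c_a-\bar c_a|\le2Bh$ on $\Omega$. We have
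\[
J(t,\theta,\pi)=\sum_{j=0}^N\int\theta T_w\gamma_w\,\pi_j(dw),
\]
where $\gamma_w$ is $c_{\pi(w)}$, $C$ or $0$ according as $w$ ends before, at or after the horizon. The same formula holds for the finite model, with bars.

Part (i) follows from \eqref{eq:nonexp}. For (ii), by \eqref{eq:nonexp} and Lemma~\ref{lem:tele}, the terms of index $j$ in the two models differ by at most
\[
2(2Bh+4Bhj)+2Bh\le8BHh.
\]
There are $H$ such terms. For (iii), apply (i) once and (ii) twice, and take infima over $\pi$.
\end{proof}

\subsection{Error bounds for the second discretization}\label{app:second}

We prove Theorem~\ref{th:second}. Fix $w$ of length $L$. For $x\in\Omega$, put
\[
v_x=\delta_x\bar T_w,\qquad Z_x=v_x\1,\qquad
q_x=e(\delta_x,w)+\|v_x-\delta_xT_w\|+\frac{Z_x}m .
\]
Let $Z_\theta=\sum_x\theta(x)Z_x$ and $q_\theta=\sum_x\theta(x)q_x$. We claim that
\begin{equation}\label{eq:claim}
Z_\theta\,\dist\big(\bar\Psi(\theta,w),\Gamma_w\big)\le4k\,q_\theta .
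\end{equation}
Distances between probability measures are at most $2$, so we may assume $0<Z_\theta$ and $q_\theta\le Z_\theta$. Points with $Z_x=0$ have $v_x=0$, and we leave them out of the construction below.

By Theorem~\ref{th:rank}, there are $u_x\in\mathcal U_w$ with $\|v_x-u_x\|\le q_x$. Among the vectors $u_x/q_x$, choose a basis of their span with maximal volume. Let $x_1,\dots,x_{k'}$ be its indices, where $k'<k$. Cramer's rule gives
\[
\frac{u_x}{q_x}=\sum_{i=1}^{k'}b_{x,i}\frac{u_{x_i}}{q_{x_i}},\qquad|b_{x,i}|\le1 .
\]
Replacing each $u$ by the corresponding $v$, we get
\[
\Big\|v_x-q_x\sum_{i}b_{x,i}\frac{v_{x_i}}{q_{x_i}}\Big\|\le(1+k')q_x\le kq_x .
\]
Average with respect to $\theta$ and divide by $Z_\theta$. This yields
\[
\Big\|\bar\Psi(\theta,w)-\sum_iz_i\bar\Psi(\delta_{x_i},w)\Big\|\le\frac{kq_\theta}{Z_\theta},
\qquad
z_i=\frac{Z_{x_i}}{q_{x_i}Z_\theta}\sum_x\theta(x)q_xb_{x,i}.
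\]
Here $|z_i|\le mq_\theta/Z_\theta\le m$. Rounding the $z_i$ towards zero to multiples of $1/m$ gives a combination of the form \eqref{eq:comb}. The additional error is at most $k/m\le kq_\theta/Z_\theta$. Passing to a nearest element of $\mathcal P(\Omega)$ at most doubles the distance to $\bar\Psi(\theta,w)$. This proves \eqref{eq:claim}.

By Theorem~\ref{th:rank}, Lemma~\ref{lem:tele} and \eqref{eq:par},
\[
\int q_\theta\,\pi_L(dw)\le\sqrt k\,\beta^{L/2}+4BhL+\frac1m\le\frac{\sqrt k+4B+1}m .
\]
Integrating \eqref{eq:claim} completes the proof. \qed

\subsection{Error bounds for the sampled dynamic programming}\label{app:dp}

Fix $t$ and $\theta$, and condition on the trees of dates after $t$. The costs $c_\theta$ and $C_\theta$ are then fixed measurable functions, and the trees of date $t$ keep their law. Define the exact values by $U(w)=C_\theta(w)$ at leaves, and elsewhere by
\[
U(w)=\min_{a\in\A(t_w)}U(w,a),\qquad U(w,a)=c_\theta(w,a)+\E\,U(w'),
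\]
where $w'$ is a child of $(w,a)$.

Consider the problem of controlling the finite model from $(t,\theta)$ until a leaf is reached. Its final cost is $C$ if $t_w=N$, and $\hat V(t_w,p_w(\bar\Psi(\theta,w)))$ otherwise. We call it the \emph{block problem}. The density of the children is $Z(w,a,y)/Z(w)$, so backward induction shows that $U(w)$ equals $\theta\bar T_w\1/Z(w)$ times the optimal remaining cost of the block problem after $w$. In particular, $U(\emptyset,a)$ is its optimal cost with first action $a$. Since $\theta\le n\mathsf u$, we also have $0\le U(w)\le2nH$.

The next lemma is a finite-horizon version of the estimates in \cite{BJKK}.

\begin{lem}\label{lem:ml}
For $j\ge1$ and $a\in\A(t)$, one has
\[
\E\big(U^j(\emptyset,a)-U(\emptyset,a)\big)^2\le(2nH)^2(13A)^L4^{-j}.
\]
Computing $U^j(\emptyset)$ involves at most $(4A)^L16^j$ calls.
\end{lem}

\begin{proof}
Put $\xi_b=(2nH)^2(13A)^b$. We show by induction on $b$ that, for all $j\ge0$ and all $w$ of length $L-b$,
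\[
\E\big(U^j(w)-U(w)\big)^2\le\xi_b4^{-j}.
\]
This is clear if $j=0$ or if $w$ is a leaf, which covers $b=0$.

Otherwise, the expectations in \eqref{eq:ml} telescope, and $\E U^j(w,a)=c_\theta(w,a)+\E U^{j-1}(w')$. The squared bias is thus at most $4\xi_{b-1}4^{-j}$. The summands in \eqref{eq:ml} are independent, so the variance is at most
\[
\sum_{l=1}^{j-1}8^{l-j}\,\xi_{b-1}\big(2^{-l}+2^{1-l}\big)^2\le9\xi_{b-1}4^{-j}.
\]
The mean square error of $U^j(w,a)$ is therefore at most $13\xi_{b-1}4^{-j}$. The squared error of a minimum is at most the sum of the squared errors, which completes the induction. The bound for $U^j(w,a)$ with $b=L$ gives the first claim.

The number of calls from $w$ is at most $(4A)^b16^j$ by the same induction, because
\[
1+2A\sum_{l=1}^{j-1}8^{j-l}(4A)^{b-1}16^l\le1+\tfrac12(4A)^b16^j\le(4A)^b16^j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dp}]
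By Lemma~\ref{lem:ml} and Chebyshev's inequality, each tree estimates $U(\emptyset,a)$ within $1/m$ with conditional probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $e^{-n_T/8}$. There are at most $(nm+1)^n$ rounded beliefs $\theta^\circ$. By \eqref{eq:nT}, with probability at least $1-p/2$, all medians are within $1/m$ of their targets, for all $t$, $a$ and $\theta^\circ$. We work on this event.

Let $\mathcal E_t$ be the supremum of $|\hat Q-\bar Q|$ over dates from $t$ to $N-1$, beliefs and allowed actions. Set $\mathcal E_N=0$. Since $\bar V$ takes values in $[0,H]$, we have $|\hat V-\bar V|\le\mathcal E_{t+1}$ at all dates strictly between $t$ and $N$.

By dynamic programming, $\bar Q(t,\theta^\circ,a)$ is the optimal cost, with first action $a$, of the block problem whose final cost is replaced by $\bar V(t_w,\bar\Psi(\theta^\circ,w))$. The two final costs agree if $t_w=N$. Otherwise $w$ has length $L$, and by Lemma~\ref{lem:J}(iii) they differ by at most
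\[
\mathcal E_{t+1}+2H\dist\big(\bar\Psi(\theta^\circ,w),\Gamma_w\big)+16BH^2h .
\]
By Theorem~\ref{th:second}, the mean of this distance is at most $K_1/m$ under every strategy.

Finally, $|\theta-\theta^\circ|_1\le2/m$. As $\bar Q(t,\cdot,a)$ is an infimum of linear forms with coefficients in $[0,H]$, rounding changes it by at most $2H/m$. Altogether,
\[
\mathcal E_t\le\mathcal E_{t+1}+\frac{2HK_1}m+16BH^2h+\frac{2H+1}m\le\mathcal E_{t+1}+\frac{K_2H^2}m .
\]
Summing over $t$ gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\paragraph{Accuracy.}
With probability at least $1-p$, both \eqref{eq:Pbar} and the conclusion of Theorem~\ref{th:dp} hold. Theorem~\ref{th:first} then gives
\[
|\hat V(0,\bar\theta_0)-V|\le K_2H^3/m+8BH^2h\le\epsilon.
\]

When $\hat\pi$ is run in the finite model, its belief is the exact filter. By the dynamic programming equations, $\bar J(\hat\pi)-\bar V(0,\bar\theta_0)$ is the expected sum of $\bar Q(t,\bar\theta,a)-\bar V(t,\bar\theta)$ over its decisions. There are at most $N$ decisions, and each term is at most $2K_2H^3/m$. Applying Theorem~\ref{th:first} to $\hat\pi$ and to the infimum over strategies, we get
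\[
J(\hat\pi)\le V+\frac{2K_2H^4}m+16BH^2h\le V+\frac{3K_2H^4}m\le V+\epsilon .
\]

\paragraph{Number of operations.}
A function on $\Omega$ that is bounded by $1$ and $B$-Lipschitz extends to an element of $\mathcal F$. By linear programming duality, the norm of a signed measure $\nu$ on $\Omega$ is therefore the value of a minimum cost flow problem. Each $x\in\Omega$ has supply $\nu(x)$, and the arc from $x$ to $x'$ costs $Bd(x,x')$. One extra node balances the supplies and is joined to each point, in both directions, at cost $1$.

To find a nearest element of $\mathcal P(\Omega)$, add a sink of demand $1$, reached from each point of $\Omega$ at no cost, and read the flows into the sink. A minimum cost flow can be computed in a number of operations polynomial in the number of nodes \cite{Orlin}. Using a fixed such algorithm also makes $\Gamma_w$ and $p_w$ measurable in $w$.

The relevant sizes are as follows.
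\begin{itemize}
\item The first grid has $n\le\kappa(mL)^D$ points, and the number of simulations is polynomial in $n$, $A$, $1/h$ and $\log(1/p)$.
\item There are $Nn_T$ trees, with $n_T=O\big(n\log(nm+1)+\log(2NA/p)\big)$.
\item Each tree has at most $(4A)^L\big(64(mnH)^2(13A)^L\big)^2$ nodes, by Lemma~\ref{lem:ml}. Here $L\le1+16\log m/(1-\alpha)$.
\item Each leaf has a table of at most $(3nm^2)^k$ entries.
\end{itemize}
One table entry, or one decision, needs one pass through the trees of a single date. This pass uses matrix products of size $n$ and one nearest-neighbor search per leaf. The total cost is thus bounded by a fixed polynomial in the sizes above. Since $m=\lceil3K_2H^4/\epsilon\rceil$, the stated bound follows. \qed

\section{Verification of the assumptions in the examples}\label{app:examples}

For pairs of points at distance $1$, the inequality in Assumption~\ref{H-DF} holds as soon as $\kappa\ge2$. Only the other pairs need attention. Below, $K$ denotes a constant of the model that may change from line to line.

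\begin{proof}[Proof of Proposition~\ref{pr:contr}]
Construct two copies of the process, started from $x$ and $x'$ in the same mode, by thinning the same Poisson measures. As long as they have made the same jumps, their distance at time $t$ is at most $e^{-bt}|x-x'|$. The rates are Lipschitz. So the probability that one copy makes a jump without the other before time $r_a$ is at most $K|x-x'|$. As $r_a\ge1$,
\[
|P_a\varphi(x)-P_a\varphi(x')|\le\big(e^{-b}[\varphi]+2K\|\varphi\|_\infty\big)|x-x'|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:smooth}]
Choose $\gamma\in(0,1)$ such that $\alpha:=(1-\eta)^{1-\gamma}C_0^\gamma<1$. Let $d_0(x,x')\le\rho_0$, and suppose that the two laws differ. Write
\[
P_a(x,\cdot)-P_a(x',\cdot)=\tau(\mu_+-\mu_-),
\]
with probability measures $\mu_\pm$ and $0<\tau\le1-\eta$. By Kantorovich duality, the Wasserstein distance for $d_0$ between $\mu_+$ and $\mu_-$ is at most $C_0d_0(x,x')/\tau$. With $[\varphi]$ computed for $d=d_0^\gamma$, Jensen's inequality gives
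\[
|P_a\varphi(x)-P_a\varphi(x')|\le\tau[\varphi]\big(C_0d_0(x,x')/\tau\big)^\gamma\le\alpha[\varphi]\,d(x,x').
\]
If $d_0(x,x')>\rho_0$, the left side is at most $2\rho_0^{-\gamma}\|\varphi\|_\infty d(x,x')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:med}]
Time is counted in days in this proof.

\emph{Pieces.} Let $S=0.015\,\mathbb Z\cup(\log40+0.015\,\mathbb Z)$. Cut each disease mode into the points of $S$ and the open intervals between consecutive points. Together with remission and death, this gives finitely many pieces.

Let $\Phi_a(x)$ be the endpoint of the trajectory without random jumps, and $p_a(x)$ the probability of this trajectory. The set $S$ contains both boundaries, and every product of a speed and a delay is a multiple of $0.015$. Hence $\Phi_a$ maps each piece into a single piece. Write
\[
P_a(x,\cdot)=p_a(x)\delta_{\Phi_a(x)}+K_a(x,\cdot).
\]

\emph{The part with a random jump.} We claim that $|K_a(x,\cdot)-K_a(x',\cdot)|_1\le K|x-x'|$ within each piece. A random jump always leads to a disease that is not being treated. So there is at most one such jump during the delay $r$. Let $\sigma$ be its time. There are three cases.
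\begin{itemize}
\item From remission, the density of $\sigma$, for each disease, is Lipschitz in $u$. The endpoint depends only on $\sigma$ and on the disease.
\item From a treated disease $i$, a relapse after remission occurs at $\sigma\in(z/v_i',r)$. Its density is bounded and Lipschitz in $z$ on this range. The endpoint depends only on $\sigma$.
\item From a treated disease $i$, a switch to the other disease occurs at $\sigma<\min(r,z/v_i')$. Its density is bounded and Lipschitz in $(z,\sigma)$. Let $v$ be the speed of growth after the switch. The endpoint, which may be death, depends only on $z-v_i'\sigma+v(r-\sigma)$. From $z'$, the same endpoint is reached by a jump at time $\sigma+(z'-z)/(v_i'+v)$.
\end{itemize}
In each case, matched jump times give the same endpoint, and their densities differ by at most $K|x-x'|$. The unmatched times have Lebesgue measure at most $K|x-x'|$. This proves the claim. Taking total masses shows that $p_a$ is also Lipschitz on each piece. Therefore, within a piece and for any choice of $d$,
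\begin{equation}\label{eq:med}
|P_a\varphi(x)-P_a\varphi(x')|\le p_a(x)\,[\varphi]\,d\big(\Phi_a(x),\Phi_a(x')\big)+K\|\varphi\|_\infty|x-x'|.
\end{equation}

\emph{The distance.} There is $\eta\in(0,1)$ such that $p_a\le1-\eta$ in remission, and also in a treated disease when remission is not reached during the delay. Choose $\gamma>0$ with $(1-\eta)40^\gamma<1$. Give a disease piece $I$ the weight $e^{-\gamma\inf I}$, and give remission the weight $\frac12 40^{-\gamma}\min_iv_i'$.

Within a piece, let $d(x,x')$ be the weight times $|x-x'|$, multiplied by a common factor small enough to ensure $d\le1$. Between pieces, let $d=1$. Then $p_a(x)\,d(\Phi_a(x),\Phi_a(x'))/d(x,x')$ is at most
\begin{itemize}
\item $1-\eta$ in remission;
\item $e^{-0.045\gamma}$ in an untreated disease, where $z$ grows by at least $0.045$ or death occurs;
\item $(1-\eta)40^\gamma$ in a treated disease when remission is not reached;
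\item $1/2$ when it is reached, since then $u=r-z/v_i'$.
\end{itemize}
All four numbers are less than $1$, so \eqref{eq:med} gives Assumption~\ref{H-DF}. Assumption~\ref{H-E} holds with $D=1$. A truncated Gaussian density has bounded variation, so its translates are Lipschitz in $L^1$. This gives Assumption~\ref{H-f}, after scaling the costs.
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

Both reductions hide a randomly chosen clause from the controller, as in \cite{PT}. All delays equal $1$.

\subsection{The case $\alpha=1$}

We reduce from MAX-CUT. Take a graph with vertices $1,\dots,N$, and a Boolean variable $b_i$ for each vertex. For each edge $\{i,i'\}$, form the two clauses $b_i\vee b_{i'}$ and $\neg b_i\vee\neg b_{i'}$. Let $M$ be the number of clauses and $q=\max(M,N)$.

The state space is $\{0,1\}\times[0,1]^2$, with the hybrid distance built on the maximum norm. The flow is $(\xi,\tau)\mapsto(\xi,\min(1,\tau+t/q))$. For a regime $\ell\in\{0,1\}$, let $O_\ell$ be the union of the open squares
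\[
\Big(\frac{j-1}q,\frac jq\Big)\times\Big(\frac{i-1}q,\frac iq\Big)
\]
over the pairs $(j,i)$ such that $b_i=\ell$ satisfies clause $j$. The only jump is from mode $0$ to mode $1$. Its rate is the distance from $(\xi,\tau)$ to the complement of $O_\ell$, which is $1$-Lipschitz. The proof of Proposition~\ref{pr:contr}, with $b=0$, gives the Doeblin--Fortet inequality with $\alpha=1$ and an absolute constant $\kappa$.

Observations are constant. The process starts in mode $0$ at $((j-\frac12)/q,0)$, with $j$ uniform among the clauses. The only cost is a terminal cost of $1$ in mode $0$.

A strategy is a sequence of regimes, that is, an assignment $(b_1,\dots,b_N)$. The integral of the rate over period $i$ is $1/(4q)$ if $b_i$ satisfies clause $j$, and $0$ otherwise. Put $u=e^{-1/(4q)}$. For the two clauses of an edge, the probabilities of remaining in mode $0$ add up to $2u$ if the edge is cut. They add up to $1+u^2=2u+(1-u)^2$ if it is not. Hence
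\[
V=u+\frac{(1-u)^2}M\times(\text{minimal number of uncut edges}).
\]
An approximation of $V$ within an inverse polynomial in $q$ determines this minimum. \qed

\subsection{The case of a precise sensor}

The sensor below reveals a relation between successive states without revealing the states. This is the mechanism behind the classical examples of unstable filters \cite{Kaijser}.

\paragraph{The process.}
Let $\mathcal K$ be the set of numbers $x=\sum_{i\ge1}2d_i7^{-i}$ with digits $d_i\in\{0,1,2,3\}$. Let $E=\{0,1\}\times\mathcal K$, with the hybrid distance. Actions are pairs of bits $(e,b)$, and $\oplus$ is addition modulo $2$. From $(u,x)$, the next state is
\[
\Big(u',\frac{x+2(2v+b)}7\Big),\qquad v=u\oplus e,
\]
where $u'$ is an independent fair bit. This is the skeleton of a PDMP: $x$ relaxes towards $(2v+b)/3$ at rate $\log7$, and a clock triggers a boundary jump that redraws $u$ at integer times. Assumptions~\ref{H-E} and~\ref{H-DF} hold with $D=1$, $\alpha=1/7$ and an absolute constant $\kappa$.

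The digits of $x$ list the past pairs $(v,b)$, most recent first. We call the $v$'s \emph{letters} and read them in chronological order. Points that differ in one of their first $i$ digits are at distance at least $7^{-i}$.

\paragraph{Encoding a formula.}
Take a 3-SAT formula with $q$ variables and $M$ clauses. Consider the automaton with states $(j,i,\sigma)$, where $1\le j\le M$, $0\le i\le q+1$ and $\sigma\in\{0,1\}$. For $i\le q$, the input bit $b$ leads to $(j,i+1,\sigma')$. Here $\sigma'=1$ if $\sigma=1$, or if $i\ge1$ and giving the value $b$ to variable $i$ satisfies clause $j$. Otherwise $\sigma'=0$.

Name the states by binary strings $s_1\cdots s_l$ with $l=O(\log(2qM))$. Encode a state by the word $110\,s_10\,s_20\cdots s_l0$, of length $\lambda=2l+3$. Consider a string of letters made of zeros, followed by one or more codewords, followed by a proper and possibly empty prefix of a codeword. In such a string, the pattern $11$ occurs only at the start of a codeword. Hence the $2\lambda$ most recent digits determine the last complete codeword, the bit $b$ stored with its last letter, and the length of the prefix after it.

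Let $\chi(x)$ be the letter that comes next in the codeword of the successor state under input $b$. Set $\chi(x)=0$ if these $2\lambda$ digits cannot be read in this way, or if there is no successor. The instance is defined as follows.
\begin{itemize}
\item The observation in state $(u,x)$ is $y=u\oplus\chi(x)$.
\item The stage cost is $\eta=7^{-2\lambda}$ if $u\oplus e\ne\chi(x)$, and $0$ otherwise.
\item The terminal cost is $0$ if the codeword read from $x$ has $\sigma=1$, and $\eta$ otherwise.
\item The horizon is $N=(q+1)\lambda$.
\item Initially, $j$ is uniform and the letters are zeros followed by the codeword of $(j,0,0)$. All stored bits $b$ are $0$, and $u_0=\chi(x_0)$.
\end{itemize}
The costs and the observation depend on the state only through $u$ and the first $2\lambda$ digits. So Assumption~\ref{H-f} holds with $\Lambda=2/\eta$, which is polynomial in $qM$.

\paragraph{The value.}
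Put $y_0=0$. For $t\ge1$, the bit $u_t$ is fair and independent of $(j,x_t,y_1,\dots,y_{t-1})$. Under any strategy, the observations are therefore independent fair bits, independent of $j$. Condition on them. The actions are then fixed, and $j$ is still uniform.

The stage cost at date $t$ is paid exactly when $e_t\ne y_t$. If this ever happens, the total cost is at least $\eta$. Otherwise the letters spell the run of the automaton on an assignment that does not depend on $j$. The conditional expected cost is then $\eta$ times the fraction of clauses that this assignment violates.

Every assignment can be realized by playing $e_t=y_t$ and suitable bits $b$. Hence $V=0$ if the formula is satisfiable, and $V\ge\eta/M$ otherwise. An approximation within $\epsilon=\eta/(3M)$ decides satisfiability. \qed

\end{document}
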